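## PENALTY/BARRIER PATH-FOLLOWING WITHOUT LINEAR INDEPENDENCE AND STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the method that performs one Newton step for each value of a penalty/barrier parameter $s$, where every constraint may have its own embedding. Grossmann proved its local convergence for linear constraints under linear independence, strict complementarity and second order sufficiency. We admit nonlinear constraints and require of the solution only the Mangasarian–Fromovitz condition and a strong second order condition. The local path is shown to be unique and differentiable, and the method follows it under an explicit rule $s_{k+1}=(1-\tau\theta(s_k))s_k$. The function $\theta$ depends only on two exponents of the embeddings of the weakly active constraints. It is constant, so that convergence remains linear, if there are no such constraints or if they all use the logarithmic barrier, the same power barrier or the smoothed exact penalty. For the exponential penalty $\theta=1/\ln(1/s)$, and this order is necessary for staying within $O(s)$ of the path. For mixtures of different power barriers $\theta$ is a power of $s$, and its order is optimal for $C^2$ data.

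**Keywords:** penalty/barrier, path-following, Newton's method, degenerate optimization problems.

**Mathematics Subject Classification:** 49M15, 65K05, 90C30, 90C51.

## 1 Introduction

This paper concerns the local behavior of path-following Newton methods for

$$f(x)\to\min!\qquad\text{subject to}\quad g_i(x)\le0,\quad i\in I:=\{1,\dots,m\}.\tag{1}$$

The functions $f,g_i:\mathbb R^n\to\mathbb R$ are of class $C^2$ and need not be convex. The constraints are incorporated into an auxiliary function

$$F(x,s):=f(x)+\sum_{i\in I}\varphi_i(g_i(x),s),\qquad \frac{\partial}{\partial t}\varphi_i(t,s)=\psi_i(t/s),\tag{2}$$

and a single Newton step for $\nabla_xF(\cdot,s)=0$ is made before $s>0$ is reduced.

Differentiable paths of minimizers go back to Fiacco and McCormick [3]. Building on [1], Grossmann [4] treated a large class of generating functions $\psi_i$ under linear independence of the active gradients, strict complementarity and second order sufficiency. He showed that the path is Lipschitz continuous. For linear constraints he showed that Newton's method has a radius of convergence of order $s$ and that a rule $s_{k+1}=\nu s_k$ with constant $\nu<1$ is admissible. Grossmann and Zadlo [6] carried this theory over to nonlinear constraints. The same three regularity assumptions underlie recent work on extrapolation [7].

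For degenerate problems the closest results known to us concern the logarithmic barrier. Wright and Orban [15] and Grossmann, Klatte and Kummer [5] describe its minimizers under the Mangasarian–Fromovitz condition and strict complementarity. Without strict complementarity, [15] gives distance estimates, and fractional orders of convergence of barrier paths appear already in [9]. Self-concordance [10] needs no nondegeneracy, but it requires convexity and special barriers.

We remove linear independence and strict complementarity together from the convergence theorem of [4]. Let $x^*$ be feasible and put

$$L(x,y):=f(x)+\sum_{i\in I}y_ig_i(x),\qquad a_i:=\nabla g_i(x^*),\qquad I_0:=\{i:g_i(x^*)=0\},$$

$$\Lambda:=\{y\in\mathbb R^m_+:\ \nabla_xL(x^*,y)=0,\ y_i=0\text{ for }i\notin I_0\}.$$

Our first assumption is

**(A1)** $\Lambda\ne\emptyset$, and some $d\in\mathbb R^n$ satisfies $a_i^Td<0$ for all $i\in I_0$.

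Then $\Lambda$ is convex and compact. We call a constraint *strongly active*, and write $i\in I_+$, if $y_i>0$ for some $y\in\Lambda$. If $\psi_i$ has a zero, which among the usual embeddings happens only for loss functions, we require instead $y_i>0$ for all $y\in\Lambda$. The constraints in $I_w:=I_0\setminus I_+$ are called *weakly active*. The second assumption is

**(A2)** $w^T\nabla^2_{xx}L(x^*,y)w>0$ for all $y\in\Lambda$ and all $w\neq0$ with $a_i^Tw=0$, $i\in I_+$.

The hypotheses of [4] imply (A1), (A2) and $I_w=\emptyset$.

The main result is Theorem 3. Under (A1), (A2) and the conditions on $\psi_i$ in Section 2, and for a start close to the path at a small parameter, the rule

$$s_{k+1}=(1-\tau\theta(s_k))\,s_k\tag{3}$$

with a small fixed $\tau>0$ yields $\|x^k-x^*\|=O(\sigma(s_k))$. Some cases are listed below. The embeddings of the constraints outside $I_w$ do not affect $\sigma$ and $\theta$.

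| embeddings on $I_w$ | $\sigma(s)$ | $\theta(s)$ | steps until $s\le\varepsilon$ |
|---|---|---|---|
| $I_w=\emptyset$ | $s$ | $1$ | $O(\ln\frac1\varepsilon)$ |
| logarithmic barrier | $s^{1/2}$ | $1$ | $O(\ln\frac1\varepsilon)$ |
| $p$-th power barrier | $s^{(p+1)/(p+2)}$ | $1$ | $O(\ln\frac1\varepsilon)$ |
| smoothed exact penalty | $s^{2/3}$ | $1$ | $O(\ln\frac1\varepsilon)$ |
| exponential penalty | $s\ln\frac1s$ | $1/\ln\frac1s$ | $O(\ln^2\frac1\varepsilon)$ |
| barriers with powers $p_1<p_2$ | $s^{(p_1+1)/(p_1+2)}$ | $s^\kappa$, $\kappa=\frac1{p_1+2}-\frac1{p_2+2}$ | $O(\varepsilon^{-\kappa})$ |
| $p$-th power loss, $p\ge3$ | $s$ | $s^{1/(p-2)}$ | $O(\varepsilon^{-1/(p-2)})$ |

The implicit function argument of [4] at $s=0$ is not available here, and the path may have unbounded speed. We construct a parameter dependent norm in which the path has bounded speed with respect to $\ln s$, while Newton's method contracts on a ball with radius of order $\theta(s)$. Section 5 shows that the shorter steps are needed for the exponential penalty and for mixed barriers. It also gives a strongly convex quadratic program on which every constant factor $\nu$ fails.

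## 2 Embeddings and the local path

Throughout, $s>0$ is sufficiently small. The letters $c,C$ denote positive constants, possibly different at each occurrence, which do not depend on $s$ or on the points considered. For all $i\in I$ we assume:

**(P1)** The domain of $\psi_i$ is $\mathbb R$ or $(-\infty,0)$, and in the second case $\psi_i(0-)=+\infty$. The function $\psi_i$ is continuous and nondecreasing. Where $\psi_i>0$ it has a locally Lipschitz derivative, which is positive on $J_i:=\{r:0<\psi_i(r)<\sup\psi_i\}$. For $r\to-\infty$ we have $\psi_i(r)\to0$ and $\psi_i'(r)=O(r^{-2})$.

**(P2)** $\sup\psi_i>\max_{y\in\Lambda}y_i$.

Fix $R_i\in J_i$ with $\psi_i(R_i)>\max_{y\in\Lambda}y_i$. Integration gives

$$(1+|r|)\,\psi_i(r)\le C,\qquad r\le R_i.\tag{4}$$

Only the weakly active constraints require further information.

**(P3)** There are exponents $\beta\in[0,\frac12]$ and $\alpha\in[-1,\beta]$ with the following property. For $i\in I_w$ the function $\psi_i$ has a locally Lipschitz derivative on its whole domain, and on $(-\infty,R_i]$

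$$|\psi_i''|\le C\,(\psi_i')^{1+\alpha}\quad\text{almost everywhere},\tag{5}$$

$$|r|\,\psi_i'(r)^\beta\le C\ \ \text{ if }\beta>0,\qquad\quad \psi_i'(r)\le Ce^{cr}\ \ \text{ if }\beta=0.\tag{6}$$

For $\alpha=-1$ the right side of (5) means $C$. Inequality (5) is a generalized self-concordance condition of the kind studied in [13].

Properties (i)–(vii) of [4], with (v) required for every $y\in\Lambda$, imply (P1)–(P3) with $\alpha=-1$, $\beta=\frac12$. Thus that entire class is covered. The usual embeddings admit better exponents:

- **logarithmic barrier**, $\psi(r)=|r|^{-1}$ for $r<0$: $\ \alpha=\beta=\frac12$;
- **$p$-th power barrier**, $\psi(r)=|r|^{-p-1}$ for $r<0$, with $p>0$: $\ \alpha=\beta=\frac1{p+2}$;
- **smoothed exact penalty**, $\psi(r)=c_0(1+r/\sqrt{1+r^2})$, with $c_0$ large enough for (P2): $\ \alpha=\beta=\frac13$;
- **exponential penalty**, $\psi(r)=e^r$: $\ \alpha=\beta=0$;
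- **$p$-th power loss**, $\psi(r)=\max\{0,r\}^{p-1}$, with $p\ge3$: $\ \alpha=-\frac1{p-2}$, $\beta=0$.

For a mixture one takes the smallest $\alpha$ and the largest $\beta$. Loss functions with $2\le p<3$ are admitted only outside $I_w$. We define

$$\sigma(s):=\begin{cases}s^{1-\beta},&\beta>0,\\ s\ln(1/s),&\beta=0,\end{cases}\qquad\qquad\theta(s):=\frac{s^{1-\alpha}}{\sigma(s)}.\tag{7}$$

If $\beta=0$ and every $\psi_i$, $i\in I_w$, has a zero, then $\sigma(s):=s$ may be used instead. In particular, for $I_w=\emptyset$ we may take $\alpha=\beta=0$, $\sigma=s$ and $\theta=1$.

In all cases $s\le\sigma\le\sqrt s$, and $\theta\le1$ is nondecreasing. Integrating (6), we find for $i\in I_w$

$$\psi_i(t/s)=O(\sigma(s))\qquad\text{whenever }s\to0+,\ \ t/\sigma(s)\to-\infty.\tag{8}$$

Let $B$ be the open set on which $g_i<0$ for all $i$ such that $\psi_i$ has domain $(-\infty,0)$. For $x\in B$ put

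$$u_i(x,s):=\psi_i(g_i(x)/s),\qquad v_i(x,s):=s^{-1}\psi_i'(g_i(x)/s).\tag{9}$$

Near $x^*$ we have $u_i+v_i\le Cs$ for $i\notin I_0$. The stationarity condition for $F(\cdot,s)$ is

$$\nabla_xL(x,u(x,s))=0,\tag{10}$$

and the Hessian of $F(\cdot,s)$ is

$$M=H+\sum_{i\in I_0}v_i\nabla g_i\nabla g_i^T,\qquad H:=\nabla^2_{xx}L(x,u)+\sum_{i\notin I_0}v_i\nabla g_i\nabla g_i^T.\tag{11}$$

By (A2) and the usual compactness argument there are $K,\gamma>0$ and a bounded neighborhood $\mathcal N$ of $\{x^*\}\times\Lambda$ with

$$w^T\nabla^2_{xx}L(x,y)w+K\sum_{i\in I_+}(\nabla g_i(x)^Tw)^2\ge\gamma\|w\|^2,\qquad (x,y)\in\mathcal N,\ w\in\mathbb R^n.\tag{12}$$

Since $\Lambda$ is convex, we can fix $y^\circ\in\Lambda$ with $y^\circ_i>0$ for all $i\in I_+$.

The first lemma is a form of the known bound for weighted least squares problems [2, 12], whose use in path-following is familiar from [14]. It takes the place of the full rank assumption in [4, Lemma 1].

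**Lemma 1.** *There is $\chi>0$ such that for arbitrary weights $v_i\ge0$ the matrix $G:=\mathrm{Id}+\sum_{i\in I_0}v_ia_ia_i^T$ satisfies*

$$v_j\|G^{-1}a_j\|\le\chi,\qquad \max\{v_i,v_j\}\,|a_i^TG^{-1}a_j|\le\chi,\qquad i,j\in I_0.\tag{13}$$

**Proof.** Write $G=A^TWA$, where the rows of $A$ are the $a_i^T$ and the unit vectors, and $W$ is diagonal with entries $v_i$ and $1$. By Cramer's rule and the Cauchy–Binet formula, $G^{-1}A^TWb$ is a convex combination of the vectors $A_S^{-1}b_S$. Here $A_S$ runs through the regular $n\times n$ row submatrices, and the coefficients are proportional to $\det W_S\,(\det A_S)^2$. The vectors $A_S^{-1}b_S$ do not depend on $W$. Choosing a unit vector for $b$ proves the first bound. The second follows from the symmetry of $G$, after enlarging $\chi$. ■

Next we locate all stationary points near $x^*$. The argument by contradiction follows the pattern of upper Lipschitz estimates in parametric optimization (cf. [11]).

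**Lemma 2.** *There are $\delta>0$ and compact intervals $K_i\subset J_i$, $i\in I_+$, with the following property. For small $s$, every solution $x\in B$ of (10) with $\|x-x^*\|\le\delta$ satisfies $g_i(x)/s<R_i$ for $i\in I$, $\ g_i(x)/s\in K_i$ for $i\in I_+$, and*

$$\|x-x^*\|+\operatorname{dist}(u(x,s),\Lambda)\le C\sigma(s).\tag{14}$$

**Proof.** It suffices to show that every sequence of solutions with $(x,s)\to(x^*,0)$ has a subsequence on which the assertions hold with some $C$ and $K_i$. We omit the sequence index and write $e:=x-x^*$, $y:=u(x,s)$.

Multiplying (10) by the vector $d$ from (A1) shows that $y$ is bounded. So we may assume $y\to y^*\in\Lambda$. Then eventually $g_i(x)<R_is$ for all $i$, and (4) gives $y_ig_i(x)=O(s)$.

Suppose that $\|e\|/\sigma\to\infty$ and $e/\|e\|\to w$ on a subsequence. From $g_i(x)<R_is$ we get $a_i^Tw\le0$ for $i\in I_0$. If $y_i^*>0$, then $g_i(x)=O(s)$ and hence $a_i^Tw=0$. Therefore

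$$\sum_i y_i^\circ a_i^Tw=-\nabla f(x^*)^Tw=\sum_i y^*_ia_i^Tw=0,$$

which forces $a_i^Tw=0$ for $i\in I_+$. If $i\in I_w$ and $a_i^Tw<0$, then $g_i(x)/\sigma\to-\infty$, and $y_i=O(\sigma)$ by (8). Thus $y_ia_i^Tw=O(\sigma)$ for every $i\in I$. Expanding (10) at $x^*$ yields

$$0=w^T\nabla^2_{xx}L(x^*,y^*)e+\sum_i(y_i-y_i^*)a_i^Tw+o(\|e\|).$$

Division by $\|e\|$ gives $w^T\nabla^2_{xx}L(x^*,y^*)w=0$, contrary to (A2). Hence $\|e\|=O(\sigma)$.

By Hoffman's theorem [8], the distance to a nonempty polyhedron is bounded by a constant times the residual of its defining system. For $\Lambda$ this gives $\operatorname{dist}(y,\Lambda)=O(\|e\|+s)$, and (14) follows.

Finally, $\nabla_xL(x,y)=0$ implies $L(x^*,y)-L(x,y)=O(\|e\|^2)=O(s)$, so that $f(x)-f(x^*)=O(s)$. Likewise $L(x,y^\circ)-f(x^*)=O(s)$. Consequently $\sum_iy_i^\circ g_i(x)=O(s)$. Together with $g_i(x)<R_is$ this gives $g_i(x)/s\in[-C,R_i]$ for $i\in I_+$. If $\psi_i$ has no zero, this interval lies in $J_i$. Otherwise $y_i^*>0$ by the definition of $I_+$, and $g_i(x)/s\to\psi_i^{-1}(y_i^*)\in J_i$. ■

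Each active constraint will be measured on a scale that depends on its weight in (11). With $\alpha_+:=\max\{\alpha,0\}$ put

$$\mu_s(V):=\min\{\sigma(s)V^{-\alpha_+},\,V^{-1}\},\qquad V\ge1.\tag{15}$$

This function is nonincreasing in $V$, while $(V-1)\mu_s(V)$ is nondecreasing and at most $1$. Since $\alpha_+\le\frac12$ and $s^{1-\alpha_+}\le\sigma\le\sqrt s$, we have

$$\mu_s(V)\ge c\,\sigma V^{-1/2},\qquad \mu_s(V)\ge cs\ge c\,\sigma^2\qquad\text{for }V\le C/s.\tag{16}$$

Given a constant $C_0$, we call $(x,s)$ *regular* if $x\in B$, $(x,u(x,s))\in\mathcal N$ and

$$\|x-x^*\|\le C_0\sigma,\qquad sv_i\le C_0\ \ (i\in I_0),\qquad sv_i\ge1/C_0\ \ (i\in I_+).$$

The solutions in Lemma 2 are regular for a suitable $C_0$.

**Lemma 3.** *Let $(x,s)$ be regular, $s$ small and $\mu_i:=\mu_s(1+v_i(x,s))$. Then $M=M(x,s)$ is positive definite. If $\|p\|\le\sigma$ and $|\xi_i|\le\mu_i$ for $i\in I_0$, then the solution of*

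$$Mh=p+\sum_{i\in I_0}v_i\xi_i\nabla g_i(x)\tag{17}$$

*satisfies $\|h\|\le C\sigma$ and $|a_i^Th|\le C\mu_i$ for $i\in I_0$.*

**Proof.** All sums extend over $I_0$. For small $s$ we have $v_i\ge2K$ on $I_+$, so (12) gives

$$w^TMw\ge cE(w)^2,\qquad E(w)^2:=\|w\|^2+\sum v_i(\nabla g_i(x)^Tw)^2.$$

We compare $h$ with $z:=G^{-1}\sum v_j\xi_ja_j$. Lemma 1 yields $\|z\|\le C\sigma$. The term $v_j|a_i^TG^{-1}a_j|\mu_j$ is at most $\chi\mu_j$ if $v_j\ge v_i$, and at most $\chi v_j\mu_j/v_i$ if $v_j<v_i$. By the two monotonicity properties of $\mu_s$, both bounds are at most $\chi\mu_i$. Hence $|a_i^Tz|\le C\mu_i$.

The numbers $\zeta_i:=v_i(a_i^Tz-\xi_i)$ are therefore bounded, and $z+\sum\zeta_ia_i=0$. With $b_i:=\nabla g_i(x)-a_i=O(\sigma)$ we obtain

$$M(h-z)=\Big(p-Hz+z-\sum\zeta_ib_i\Big)-\sum v_i(b_i^Tz)\nabla g_i(x).$$

The bracket is $O(\sigma)$, and $\sum v_i(b_i^Tz)^2\le C\sigma^4/s\le C\sigma^2$. Multiplication by $h-z$ and the Cauchy–Schwarz inequality give $E(h-z)\le C\sigma$. Thus $\|h\|\le C\sigma$ and, by (16),

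$$|a_i^T(h-z)|\le|\nabla g_i(x)^T(h-z)|+C\sigma^2\le C\sigma(1+v_i)^{-1/2}+C\sigma^2\le C\mu_i.\qquad■$$

For the path $x(s)$ constructed below we use the notation $V_i(s):=1+v_i(x(s),s)$, $\ \mu_i(s):=\mu_s(V_i(s))$ and the norm

$$N_s(h):=\max\Big\{\frac{\|h\|}{\sigma(s)},\ \max_{i\in I_0}\frac{|a_i^Th|}{\mu_i(s)}\Big\}.\tag{18}$$

**Theorem 1.** *Assume (A1), (A2) and (P1)–(P3). There are $\delta,\bar s>0$ such that for $0<s<\bar s$ equation (10) has exactly one solution $x(s)\in B$ with $\|x(s)-x^*\|\le\delta$. It is a strict local minimizer of $F(\cdot,s)$ and is continuously differentiable in $s$. With $y(s):=u(x(s),s)$,*

$$\|x(s)-x^*\|+\operatorname{dist}(y(s),\Lambda)\le C\sigma(s),\qquad N_s(s\dot x(s))\le C.\tag{19}$$

**Proof.** *Existence.* Replace each $\psi_i$ on $[R_i,\infty)$ by its tangent at $R_i$. The new functions $\tilde\psi_i$ satisfy our assumptions with the same $R_i$, $I_+$, $\alpha$ and $\beta$. By Lemma 2, stationary points of the modified problem near $x^*$ have $g_i/s<R_i$, so they solve (10). Let $\tilde F$ be formed with $\tilde\varphi_i(t,s):=s\int_{-1}^{t/s}\tilde\psi_i(r)\,dr$.

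By (4), $\tilde\varphi_i(t,s)\ge-Cs\ln(1/s)$ for bounded $t$. If $y_i^\circ>0$, the tangents of the convex function $\tilde\varphi_i(\cdot,s)$ with slopes $y_i^\circ/2$ and $3y_i^\circ/2$ give

$$\tilde\varphi_i(t,s)\ge y_i^\circ t+\tfrac12y_i^\circ|t|-Cs.$$

For small $\delta$ it follows from (12) that, uniformly on $\|x-x^*\|\le\delta$ as $s\to0+$,

$$\tilde F(x,s)\ge L(x,y^\circ)+\frac K2\sum_{i\in I_+}g_i(x)^2-o(1)\ge f(x^*)+\frac\gamma4\|x-x^*\|^2-o(1).$$

By (A1) this ball contains a strictly feasible point $\hat x$ with $f(\hat x)<f(x^*)+\gamma\delta^2/4$. For small $s$ we have $\tilde F(\hat x,s)\le f(\hat x)$. Hence the minimum of $\tilde F(\cdot,s)$ over the ball is attained in its interior.

*Uniqueness.* Let $x,x'$ be two solutions with multipliers $y,y'$ given by (9). Put $e:=x-x'$ and $\bar y:=(y+y')/2$. Subtracting the two equations gives

$$0=e^T\big(\nabla_xL(x,\bar y)-\nabla_xL(x',\bar y)\big)+\sum_i(y_i-y_i')\,\tfrac12\big(\nabla g_i(x)+\nabla g_i(x')\big)^Te.$$

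By (14), the continuity of the second derivatives and the trapezoidal rule, for $s\to0+$ this becomes

$$0=e^T\nabla^2_{xx}L(x^*,\bar y)e+\sum_i(y_i-y_i')\big(g_i(x)-g_i(x')\big)+o(1)\|e\|^2.$$

Every term of the sum is nonnegative because $\psi_i$ is monotone. For $i\in I_+$ we have $\psi_i'\ge c$ on $K_i$, so the term is at least

$$cs^{-1}\big(g_i(x)-g_i(x')\big)^2\ge K(a_i^Te)^2-o(1)\|e\|^2.$$

Since $(x^*,\bar y)\in\mathcal N$, inequality (12) yields $0\ge(\gamma-o(1))\|e\|^2$. Thus $e=0$.

*Derivative.* By Lemma 3 the matrix $M(x(s),s)$ is positive definite. So $x(s)$ is a strict local minimizer. The implicit function theorem and uniqueness show that $x(\cdot)$ is of class $C^1$, with

$$M\,(s\dot x)=\sum_{i\in I}v_i\,g_i\,\nabla g_i.$$

The inactive constraints contribute $O(s)$. By Lemma 3 it remains to prove $|g_i|\le C\mu_i(s)$ for $i\in I_0$.

For $i\in I_+$ this follows from $|g_i|\le Cs$ and (16). Let $i\in I_w$ and $r:=g_i/s$. Then $V_i|g_i|=|g_i|+|r|\psi_i'(r)\le C$. Further, $V_i^{\alpha_+}|g_i|\le C\sigma$. For $\alpha\le0$ this follows from (14), and for $\alpha>0$ it follows from (6) and (14), since

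$$V_i^{\alpha}|g_i|\le(1+v_i^\beta)|g_i|=|g_i|+s^{1-\beta}|r|\,\psi_i'(r)^\beta.\qquad■$$

Two inequalities will be used repeatedly. By (16), for $i\in I_0$ and $\|x-x^*\|\le C\sigma$,

$$|\nabla g_i(x)^Th|\le C\mu_i(s)N_s(h).\tag{20}$$

By (7) and (15),

$$s^{\alpha-1}V_i(s)^{1+\alpha}\mu_i(s)\le V_i(s)/\theta(s).\tag{21}$$

**Corollary 1.** *For small $s$ and $(1-\theta(s)/2)s\le t\le s$,*

$$N_t(\cdot)\le CN_s(\cdot),\qquad N_s(x(t)-x(s))\le C\,(1-t/s).\tag{22}$$

**Proof.** Let $i\in I_w$ and $r(s):=g_i(x(s))/s$. From (19), (20) and $|g_i|\le C\mu_i$ we get $s^2|\dot r|=|\nabla g_i^Ts\dot x-g_i|\le C\mu_i$. The function $V_i$ is locally Lipschitz. By (5), (21) and $\psi_i'(r)\le sV_i$, almost everywhere

$$s|\dot V_i|\le V_i+C(sV_i)^{1+\alpha}|\dot r|\le CV_i/\theta.$$

On $[s/2,s]$ the functions $\sigma$ and $\theta$ vary only by bounded factors. Integration shows that the same holds for $V_i$ on $[t,s]$. For $i\in I_+$ this is clear from $c\le sV_i\le C$. Hence the norms $N_{t'}$, $t\le t'\le s$, are uniformly equivalent. The second assertion follows by integrating $\dot x$ and using (19). ■

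## 3 Newton's method near the path

A Newton step at the parameter $s$ takes $x$ to the point $\tilde x$ given by

$$M(x,s)(\tilde x-x)=-\nabla_xF(x,s).\tag{23}$$

In this section $s$ is fixed, and $V_i$, $\mu_i$ stand for $V_i(s)$, $\mu_i(s)$. We first control the coefficients of (23).

**Lemma 4.** *There is $\rho_0>0$ such that for small $s$ and $\lambda:=N_s(x-x(s))\le\rho_0\theta(s)$ the pair $(x,s)$ is regular, with a fixed $C_0$, and*

$$|u_i(x,s)-y_i(s)|\le C\lambda,\qquad|1+v_i(x,s)-V_i|\le CV_i\lambda/\theta,\qquad i\in I_0.\tag{24}$$

**Proof.** We may assume $\rho_0\le1$. Then $\|x-x^*\|\le C\sigma$, and (20) gives

$$|g_i(x)-g_i(x(s))|\le C\mu_i\lambda.$$

For $i\in I_+$ we have $\mu_i\le Cs$. So for small $\rho_0$ the argument $g_i(x)/s$ stays in a fixed compact subinterval of $J_i$. There $\psi_i'$ is positive and Lipschitz, and (24) follows.

For $i\in I_w$ let $t$ move from $g_i(x(s))$ to $g_i(x)$, and put $V(t):=1+\psi_i'(t/s)/s$. As long as $t/s\le R_i$ and $V(t)\le2V_i$, inequality (5) gives $|V'|\le Cs^{\alpha-1}V_i^{1+\alpha}$ almost everywhere. With (21) and $V_i\mu_i\le1$ we obtain

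$$|V(t)-V_i|\le CV_i\lambda/\theta,\qquad|\psi_i(t/s)-y_i(s)|\le CV_i\mu_i\lambda\le C\lambda.$$

By (19), $y_i(s)\le\psi_i(R_i)-c$. For small $\rho_0$ the two estimates therefore imply $V(t)<2V_i$ and $t/s<R_i$. By continuity they hold on the whole segment, which proves (24).

In particular $x\in B$, the required bounds for $sv_i$ hold, and $\operatorname{dist}(u(x,s),\Lambda)\le C(\sigma+\rho_0)$. Hence $(x,s)$ is regular if $\rho_0$ is small. ■

**Theorem 2.** *Assume (A1), (A2) and (P1)–(P3). There are $\rho_0>0$ and a function $\omega$ with $\omega(s)\to0$ for $s\to0+$ such that the following holds for small $s$. If $\lambda:=N_s(x-x(s))\le\rho_0\theta(s)$, then $x\in B$, system (23) is uniquely solvable, and*

$$N_s(\tilde x-x(s))\le C\Big(\omega(s)+\frac{\lambda}{\theta(s)}\Big)\lambda.\tag{25}$$

**Proof.** Solvability follows from Lemmas 3 and 4. With $e:=x-x(s)$ we have

$$M(x)(\tilde x-x(s))=\int_0^1\big(M(x)-M(x(s)+te)\big)e\,dt.$$

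Fix a point $x'$ of this segment and mark quantities evaluated there by a prime. Lemma 4 applies to both $x$ and $x'$. By (11),

$$(M-M')e=p+\sum_{i\in I_0}q_i\nabla g_i,$$

where

$$p:=(H-H')e+\sum_{i\in I_0}v_i'\,(e^T\nabla g_i')(\nabla g_i-\nabla g_i'),\qquad q_i:=v_i\,e^T\nabla g_i-v_i'\,e^T\nabla g_i'.$$

Let $\omega(s)$ be the sum of $s$ and the oscillations of $\nabla^2f$ and all $\nabla^2g_i$ on the ball of radius $C_0\sigma(s)$ about $x^*$. By (24), and since $u_i+v_i\le Cs$ for $i\notin I_0$, we have $\|H-H'\|\le C(\omega+\lambda)$. Moreover $\|e\|\le\sigma\lambda$, and $v_i'|e^T\nabla g_i'|\le C\lambda$ by (20). Thus

$$\|p\|\le C\sigma(\omega+\lambda)\lambda.$$

From (16), (20) and (24) we obtain

$$|q_i|\le|v_i-v_i'|\,|e^T\nabla g_i|+Cv_i'\|e\|^2\le CV_i\mu_i\lambda^2/\theta.$$

For small $\rho_0$ we have $V_i/2\le1+v_i\le2V_i$, so $\mu_s(1+v_i)$ and $\mu_i$ differ at most by the factor $2$. The numbers $\xi_i:=q_i/(1+v_i)$ satisfy $|\xi_i|\le C\mu_i\lambda^2/\theta\le C\sigma\lambda^2/\theta$, and

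$$(M-M')e=\Big(p+\sum_{i\in I_0}\xi_i\nabla g_i\Big)+\sum_{i\in I_0}v_i\xi_i\nabla g_i.$$

Up to the factor $C(\omega+\lambda/\theta)\lambda$ this is a right side of the form (17). Lemma 3 and integration over $t$ give (25). ■

**Remark 1.** Suppose that the second derivatives of the data are locally Lipschitz and that, as in [4], each $\psi_i'$ is Lipschitz with respect to $1/r$ near $-\infty$. Then $\|H-H'\|\le C\lambda$, so (25) holds with $\omega=0$. If in addition $I_w=\emptyset$, then $N_s$ is uniformly equivalent to $\|\cdot\|/s$. In this case (25) is the estimate of [4, Theorem 2], now for nonlinear constraints with possibly dependent gradients.

## 4 Convergence of the path-following method

The iteration differs from that of [4] only in the starting condition and in the reduction of the parameter.

### Path-following algorithm

**Step 1.** Choose $\rho,\tau>0$, $\ 0<\varepsilon<s_0$ and a point $x^0$ with $N_{s_0}(x^0-x(s_0))\le\rho\,\theta(s_0)$. Put $k:=0$.

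**Step 2.** Solve $M(x^k,s_k)d^k=-\nabla_xF(x^k,s_k)$ and put $x^{k+1}:=x^k+d^k$.

**Step 3.** Stop if $s_k\le\varepsilon$. Otherwise compute $s_{k+1}$ from (3), increase $k$ by one and return to Step 2.

**Theorem 3.** *Assume (A1), (A2) and (P1)–(P3). There are $\bar\rho,\bar c,\bar s>0$ such that for $\rho\le\bar\rho$, $\tau\le\bar c\rho$ and $s_0\le\bar s$ the algorithm is well defined. It stops at an index*

$$k^*\le1+\frac1\tau\int_\varepsilon^{s_0}\frac{ds}{s\,\theta(s)},\tag{26}$$

*and for $k\le k^*$ we have $x^k\in B$ and*

$$N_{s_k}(x^k-x(s_k))\le\rho\,\theta(s_k),\qquad\|x^k-x^*\|\le C\sigma(s_k).\tag{27}$$

*In particular, if $I_w=\emptyset$ or $\alpha=\beta>0$, the constant factor $\nu=1-\tau$ is admissible. Without the stopping test, the iterates then converge R-linearly to $x^*$.*

**Proof.** Take $\bar\rho\le\rho_0$ and $\bar c\bar\rho\le\frac12$. The first inequality in (27) holds for $k=0$. If it holds for $k$, then Theorem 2 shows that $x^k\in B$ and that $x^{k+1}$ is defined. By Theorem 2, Corollary 1 and $\theta(s_k)\le C\theta(s_{k+1})$,

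$$\begin{aligned}N_{s_{k+1}}(x^{k+1}-x(s_{k+1}))&\le C\,N_{s_k}(x^{k+1}-x(s_k))+C\,N_{s_k}(x(s_k)-x(s_{k+1}))\\&\le C_1\big(\omega(s_k)\rho+\rho^2+\tau\big)\,\theta(s_{k+1}),\end{aligned}$$

where $C_1$ is independent of $\rho$, $\tau$ and $k$. We choose $\bar\rho$, $\bar c$ and $\sup_{s\le\bar s}\omega(s)$ to be at most $1/(3C_1)$. This closes the induction. The second inequality in (27) follows from (18) and (19).

Since $s\theta(s)$ is nondecreasing, each interval $[s_{k+1},s_k]$ with $k\le k^*-2$ contributes at least $\tau$ to the integral in (26). This proves (26). In the two special cases we have $\theta=1$, so $s_k=(1-\tau)^ks_0$. ■

**Remark 2.** The set $I_w$ need not be known, because exponents valid for all the $\psi_i$ may be used. Barriers and penalties can also be combined without losing the linear rate. For example, the inverse barrier ($p=1$) and the smoothed exact penalty share the exponents $\alpha=\beta=\frac13$.

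## 5 Sharpness of the parameter rule

In the following examples the constraints are $g_i(x)=x_i\le0$, and $f$ is strongly convex with $\nabla f(0)=0$. Thus $x^*=0$, the active gradients are independent, and (A1), (A2) hold. Of the three regularity assumptions of [4], only strict complementarity fails. The points $x^k$ are generated by Step 2, with the parameters $s_k$ specified in each part.

**Theorem 4.**

*(a) Let $n=1$, $f(x)=x^2/2$ and $\psi(r)=e^r$. For every $R>0$ there are $\bar s,C>0$ with the following property. If $\bar s\ge s_0\ge s_1\ge\dots>0$ and $|x^k-x(s_k)|\le Rs_k$ for all $k$, then*

$$\ln^2(1/s_k)\le\ln^2(1/s_0)+Ck.$$

*(b) Let $n=2$, $\ 0<\alpha<\beta\le\frac12$, and let $\psi_1(r)=|r|^{1-1/\alpha}$, $\psi_2(r)=|r|^{1-1/\beta}$ for $r<0$, so that $\theta(s)=s^{\beta-\alpha}$. Let $\eta(s)\to\infty$ for $s\to0+$. Then there are a strongly convex $f\in C^2$ with $\nabla f(0)=0$ and a sequence $t_j\to0+$ such that*

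$$s_0=t_j,\quad x^0=x(s_0),\quad 0<s_1\le\big(1-\eta(s_0)\theta(s_0)\big)s_0\qquad\Longrightarrow\qquad x^2\notin B.$$

*(c) Let $n=2$, $\ f(x)=\frac12(x_1+x_2)^2+\frac12(x_2)^2$, $\ \psi_1(r)=e^r$, and $\psi_2(r)=|r|^{-1}$ for $r<0$. For every $\nu\in(0,1)$ and all sufficiently small $s_0$, the choice $x^0=x(s_0)$, $s_k=\nu^ks_0$ leads to*

$$\inf_{k\ge2}g_1(x^k)>0.$$

**Proof.** (a) Here $x(s)=-sw$ with $we^w=1/s$. Hence $|\dot x(s)|=w^2/(1+w)\ge c\ln(1/s)$. If $|x-x(s)|\le Rs$, then $e^{x/s}\ge e^{-R}sw$, and the Newton correction satisfies

$$|d|=\frac{|x+e^{x/s}|}{1+e^{x/s}/s}\le s+s\,e^R\,\frac{w+R}{w}\le Cs.$$

It follows that $|x(s_{k+1})-x(s_k)|\le Cs_k$, and so $1-s_{k+1}/s_k\le C/\ln(1/s_k)$. For small $\bar s$ this means that $\ln^2(1/s_k)$ grows by at most a constant in each step.

(b) Put $q_1:=1/\alpha-1$ and $q_2:=1/\beta-1\ge1$. For the objective $\|x\|^2/2$ the path is $z(s)=-(s^{1-\alpha},s^{1-\beta})$. Choose $t_j\to0+$ so fast that the balls about $z^j:=z(t_j)$ with radii $\varrho_j:=\|z^j\|/4$ are disjoint. Let $\phi$ be smooth, supported in the unit ball and equal to $1$ near $0$. With $\epsilon_j:=\eta(t_j)^{-1/2}$ define

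$$f(x):=\tfrac12\|x\|^2-\sum_j\epsilon_j\,(x_1-z_1^j)(x_2-z_2^j)\,\phi\big((x-z^j)/\varrho_j\big).$$

For $l=0,1,2$ the derivatives of order $l$ of the $j$-th term are $O(\epsilon_j\varrho_j^{2-l})$. So $f\in C^2$ and $\nabla f(0)=0$. After finitely many $t_j$ are discarded, $f$ is strongly convex. Since $\nabla f(z^j)=z^j$, we have $x(t_j)=z^j$, and hence $x^1=x^0=z^j$.

With $\nu:=s_1/t_j$ the next Newton system is

$$\begin{pmatrix}1+q_1\nu^{q_1}&-\epsilon_j\\-\epsilon_j&1+q_2\nu^{q_2}\end{pmatrix}d=\begin{pmatrix}(1-\nu^{q_1})\,t_j^{1-\alpha}\\(1-\nu^{q_2})\,t_j^{1-\beta}\end{pmatrix}.$$

Because $1-\nu^{q_2}\ge1-\nu\ge\eta(t_j)t_j^{\beta-\alpha}$, Cramer's rule gives

$$d_1\ge\frac{\eta(t_j)^{1/2}}{(1+q_1)(1+q_2)}\,t_j^{1-\alpha}.$$

For large $j$ this exceeds $|z_1^j|$, so that $g_1(x^2)>0$. We keep only these $j$.

(c) Write $x=(z,-u)$ with $u>0$, and put $v:=e^{z/s}/s$, $D:=2+s/u^2$. The Newton step is determined by

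$$(1+v)\tilde z-\tilde u=v(z-s),\qquad-\tilde z+D\tilde u=2s/u.\tag{28}$$

In particular,

$$\tilde z=\frac{Dv(z-s)+2s/u}{D(1+v)-1}.$$

At $x^1=x^0=x(s_0)$ we have $e^{z/s_0}=u-z$ and $u(2u-z)=s_0$. Theorem 1 gives $|z|+u\le C\sqrt{s_0}$. Hence $z<0$, both $u$ and $e^{z/s_0}$ lie between positive multiples of $\sqrt{s_0}$, and $|z|\le Cs_0\ln(1/s_0)$.

For $s=s_1=\nu s_0$ it follows that $D\le C$ and $v\le Cs^{1/(2\nu)-1}$. As $\nu<1$, the numerator of $\tilde z$ is at least $c\sqrt s$, and the denominator is $o(s^{-1/2})$. Thus for small $s_0$ we get $\tilde u>0$ and

$$g_1(x^2)=\tilde z\ge4s_1/(1-\nu).$$

Now let $z\ge s$ and $u>0$ be arbitrary, with $s\le1$. Then (28) gives $\tilde u>0$ and

$$\tilde z\ge\frac{v(z-s)}{1+v}\ge z-s-zse^{-z/s}\ge z-2s.$$

By induction, for all $k\ge2$,

$$g_1(x^k)\ge g_1(x^2)-2\sum_{j\ge2}s_j\ge\frac{2s_1}{1-\nu}.\qquad■$$

**Remark 3.** Part (a) matches the bound (26) for the exponential penalty. Part (b) shows that for mixed power barriers no function of larger order can replace $\theta$ in (3). Part (c) shows that the conclusion of [4, Theorem 3] becomes false if strict complementarity is merely omitted. The explicit paths in (a) and (b) also show that $\sigma$ cannot be reduced for these embeddings, and that the one-sided derivative of the path at $s=0$ obtained in [4] need not exist.

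**Remark 4.** The objective in (b) is only of class $C^2$, so longer steps may be possible for smoother data. We make no optimality claim for loss functions, or for mixtures of the exponential penalty with other embeddings, on weakly active constraints.

### REFERENCES

[1] D. Al-Mutairi, C. Grossmann and K.T. Vu, *Path-following barrier and penalty methods for linearly constrained problems*, Preprint MATH-NM-10-1998, TU Dresden 1998.

[2] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl. **139** (1990), 165–170.

[3] A.V. Fiacco and G.P. McCormick, *Nonlinear programming: Sequential unconstrained minimization techniques*, Wiley, New York 1968.

[4] C. Grossmann, *Penalty/barrier path-following in linearly constrained optimization*, Discuss. Math. Differ. Incl. Control Optim. **20** (2000), 7–26.

[5] C. Grossmann, D. Klatte and B. Kummer, *Convergence of primal-dual solutions for the nonconvex log-barrier method without LICQ*, Kybernetika **40** (2004), 571–584.

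[6] C. Grossmann and M. Zadlo, *A general class of penalty/barrier path-following Newton methods for nonlinear programming*, Optimization **54** (2005), 161–190.

[7] P. Heeman and A. Forsgren, *On the asymptotic behavior of a higher-order extrapolation primal-dual interior-point method for nonlinear programming*, arXiv:2507.01866 (2025).

[8] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

[9] K. Jittorntrum and M.R. Osborne, *Trajectory analysis and extrapolation in barrier function methods*, J. Austral. Math. Soc. Ser. B **20** (1978), 352–369.

[10] Yu. Nesterov and A. Nemirovskii, *Interior-point polynomial algorithms in convex programming*, SIAM, Philadelphia 1994.

[11] S.M. Robinson, *Generalized equations and their solutions, Part II: Applications to nonlinear programming*, Math. Programming Study **19** (1982), 200–221.

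[12] G.W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl. **112** (1989), 189–193.

[13] T. Sun and Q. Tran-Dinh, *Generalized self-concordant functions: a recipe for Newton-type methods*, Math. Programming **178** (2019), 145–213.

[14] S.A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming **74** (1996), 79–120.

[15] S.J. Wright and D. Orban, *Properties of the log-barrier function on degenerate nonlinear programs*, Math. Oper. Res. **27** (2002), 585–613.
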